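# Feasible generalized $C_L$ in regression with errors that are dependent along an unknown sparse graph

Claude

*Autonomous unpublished manuscript*

We study the choice of one estimator from a finite class of linear estimators when each error may depend on a bounded number of others and it is not known which. The errors have a common marginal distribution $F$ with finite moments, and the eigenvalues of their covariance matrix are bounded away from zero. Under a leverage bound and conditions of the kind used by Li (1987) and Andrews (1991), a rule that is asymptotically optimal in all such problems exists if and only if $F$ does not have a density with Lipschitz logarithm. Thus one exists for normal, uniform and discrete errors, but not for logistic or Laplace errors. A single feasible version of generalized $C_L$, which uses neither $F$ nor the pattern of dependence, covers all the positive cases. For dyadic regressograms with known normal marginals and polynomially growing total risk, the minimax relative excess risk is of exact order $(\log n)^{-1/2}$. For symmetric $F$, the positive result extends to continuous heteroskedasticity that can be estimated at a polynomial rate. It fails under unrestricted heteroskedasticity, even with normal marginals.

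## 1. Introduction

Let a single $n$-vector

$$y=\mu+e$$

be observed, where $\mu$ is unknown and $e$ has mean zero and covariance matrix $\Omega$. A finite class of estimators $M_hy$, $h\in\mathscr H_n$, is given, with $M_h$ nonrandom. Omitting the customary factor $1/n$, write

$$L(h)=\|\mu-M_hy\|^2,\qquad R(h)=\mathrm EL(h),\qquad R_*=\min_hR(h).$$

A selection rule $\hat h$ is *asymptotically optimal* if

$$L(\hat h)/\min_hL(h)\xrightarrow{p}1\quad\text{and}\quad R(\hat h)/R_*\xrightarrow{p}1.\tag{1.1}$$

Two examples are carried through the paper.

*Example 1. Least squares.* Each $M_h$ is an orthogonal projection. This covers model selection, series estimation and additive interactive regression, which are Examples 1–3 of Andrews (1991).

*Example 2. Nearest neighbors.* The regressors are distinct points in a Euclidean space of fixed dimension. Row $i$ of $M_h$ puts nonnegative weights, which sum to one and are at most $C/h$, on the $h$ nearest neighbors of the $i$th point.

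The generalized $C_L$ ($GC_L$) rule minimizes

$$\|y-M_hy\|^2+2\operatorname{tr}M_h\Omega .\tag{1.2}$$

Building on Li (1987), Andrews (1991) proved that $GC_L$ and cross-validation satisfy (1.1) for independent heteroskedastic errors. In his section 6 he conjectured that, under correlation, $GC_L$ remains optimal while cross-validation does not. He also suggested that a feasible $GC_L$ might then require structural knowledge of $\Omega$, for instance a parametric model.

Later work has dispensed with parametric models, but the procedures known to us still use information about *where* the dependence lies. Altman (1990), Chu and Marron (1991), Hart (1991), Hall, Lahiri and Polzehl (1995) and Cheng, Ing and Yu (2015) use a time ordering. De Brabanter et al. (2018) and Liu and Kong (2025) allow an unknown correlation function of the distance between design points. Xu and Huang (2012) use known clusters. Zhang, Wan and Zou (2013) give conditions under which dependence has a negligible effect on cross-validation. Song (2016) and Leung (2022) do without the dependence structure, but they study tests and confidence sets.

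Here we assume only that the dependence is sparse. Unrecorded households, undetected near-duplicates and unobserved links between agents are typical sources. No estimate of the links is possible in general, and the dependence is easily confused with signal. If observations in a bin are paired at random and positively correlated within pairs, their second moments mimic a random shift in the mean of the bin. The optimal response is to smooth more in the first case and less in the second.

Whether the two cases can be separated turns out to depend on the marginal law $F$ of the errors. Say that $F$ has a *bounded score* if it has a positive density $f$ on the real line with $\log f$ Lipschitz, so that $s_F=-f'/f$ is bounded. The Laplace, logistic and Student laws are examples. Every other law is said to have an *unbounded score*. This includes finite normal mixtures, laws whose support is not the whole line, and laws without a density.

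An unbounded score provides functions of an error that respond fully to a shift in location but have arbitrarily small $L^1$ norm. Such a function is nearly uncorrelated with a bounded function of another error, whatever their joint law. It therefore acts like a replicate measurement of the mean. This observation is the basis of our criterion. We combine it with three familiar devices: the three-instrument variance estimator of Grubbs (1948), orthogonality to a nuisance score (Neyman, 1959), and an $\ell_1$-penalized adjustment for outlying coordinates [see She and Owen (2011)].

Section 2 defines the criterion and proves its optimality when the score is unbounded, under assumptions (A.1)–(A.4) below. Section 3 shows that no rule has this property when the score is bounded. Section 4 finds the minimax rate for regressograms with known exponential power marginals. Section 5 treats heteroskedasticity, section 6 summarizes the results and their limits, and section 7 gives the proofs.

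## 2. A feasible version of generalized $C_L$

A graph on $\{1,\dots,n\}$ is a *dependency graph* for $e$ if $(e_i)_{i\in S}$ and $(e_i)_{i\in S'}$ are independent whenever $S$ and $S'$ are disjoint and no edge joins them. Let $v(h)=\operatorname{tr}M_hM_h'$. We use the following assumptions.

**(A.1)** The spectral norms $\|M_h\|$ are bounded uniformly in $n$ and $h$.

**(A.2)** The errors have a dependency graph of degree at most $d$. Each $e_i$ has law $F$, with mean zero, variance $\sigma^2$ and finite moments of all orders. The eigenvalues of $\Omega$ are at least $a>0$. Here $d$, $F$ and $a$ do not depend on $n$.

**(A.3)** $\sum_hR(h)^{-m}\to0$ for some positive integer $m$.

**(A.4)** There are constants $\Lambda,\alpha>0$ such that, for every $n$ and $M=M_h$, there are numbers $0\le\ell_i\le\Lambda n^{-\alpha}$ with

$$M_{ij}^2\le\ell_i\ell_j,\qquad \sum_j(M_{ij}^2+M_{ji}^2)\le\Lambda\ell_i,\qquad\sum_i\ell_i\le\Lambda v(h).$$

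Assumptions (A.1) and (A.3) are those of Li and Andrews, and (A.4) is a leverage bound. The graph may be related to the design in any way. The joint law of linked errors is restricted only by (A.2), and no smoothness is required of $\mu$.

Let $\mathscr T$ be the countable set of triples $t=(g_0,g_1,g_2)$ of compactly supported $C^2$ cubic splines with rational knots and coefficients. Let $A_t$ be the maximum of one and the sup norms of the $g_j$, $g_j'$ and $g_j''$. Put

$$\psi=g_0-g_1,\qquad\chi=g_0-g_2 .$$

For a distribution $G$ and $X\sim G$, define

$$D(t,G)=\{\mathrm E(g_0(X)-X)^2\}^{1/2}+\|g_0\|_\infty\mathrm E|g_1(X)|+\|\psi\|_\infty\mathrm E|g_2(X)|+A_t^2\{|\mathrm E\psi'(X)|+|\mathrm E\chi'(X)|\}.$$

**Lemma 2.1.** *Let $F$ have mean zero and finite variance $\sigma^2$.*

*(a) If $D(t,F)\le1$, then for every joint law of $(X,Y)$ with both marginals $F$,*

$$|\operatorname{Cov}(\psi(X),\chi(Y))-\operatorname{Cov}(X,Y)|\le(2\sigma+2)D(t,F).$$

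*(b) If $F$ has an unbounded score, then $\inf_{t\in\mathscr T}D(t,F)=0$.*

Thus, when $D$ is small, $\psi$ and $\chi$ preserve every covariance but are nearly insensitive to a small shift in the mean.

Fix an enumeration of $\mathscr T$ that starts with the zero triple. Let $\mathscr T_K$ consist of those of the first $K$ triples that have $A_t\le K$. For each $h$, with $M=M_h$ and $v=v(h)$, proceed as follows.

(i) Let $r=y-My$, and let $\hat F$ be the empirical distribution of its coordinates. Put $K=\lceil\log(3+v)\rceil$. Choose $\hat t$ to minimize $D(t,\hat F)$ over $\mathscr T_K$, and let $\psi,\chi$ be the corresponding functions.

(ii) Let $U=\mathbf 1\mathbf 1'/n$ and $B=\frac12(I-U)(M+M')(I-U)$. Write $B=B_+-B_-$ for its positive and negative spectral parts, and put $\lambda=\max_i(B^2)_{ii}^{1/4}$. Define

$$Q=q_+-q_-,\qquad q_\pm(x)=\inf_{z\in\mathbb R^n}\{(x-z)'B_\pm(x-z)+2\lambda\|z\|_1\}.$$

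(iii) With $\psi$ and $\chi$ applied coordinatewise, let $V(h)$ be

$$\tfrac14\{Q(\psi(r)+\chi(r))-Q(\psi(r)-\chi(r))\},\tag{2.1}$$

truncated to $[-Kv,Kv]$.

If $z$ were held at zero, (2.1) would be $\psi(r)'B\chi(r)$. The adjustment $z$ absorbs coordinates at which the bias is large. The feasible $GC_L$ rule $\hat h$ achieves

$$\min_{h\in\mathscr H_n}\ \|y-M_hy\|^2+2V(h).\tag{2.2}$$

It depends only on $y$ and the matrices $M_h$.

**Theorem 2.1.** *Suppose (A.1)–(A.4) hold and $F$ has an unbounded score. Then*

$$\max_{h\in\mathscr H_n}\frac{|V(h)-\operatorname{tr}M_h\Omega|}{R(h)}\xrightarrow{p}0,\tag{2.3}$$

*and the rule (2.2) is asymptotically optimal.*

*Example 1 (cont.).* Assumption (A.1) is automatic. With $\ell_i=M_{ii}$, (A.4) asks only that all leverages be $O(n^{-\alpha})$. For distinct nested models, $R(h)\ge a\operatorname{rank}M_h$, so $R_*\to\infty$ implies (A.3) with $m=2$. For additive interactive models with $k$ components, the same holds with $m=k+1$.

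*Example 2 (cont.).* By the cone argument of Stone (1977), a point is among the $h$ nearest neighbors of at most $Ch$ points. The row and column sums of $M_h$ are therefore bounded, which gives (A.1). Since $v(h)\ge n/h$, (A.4) holds with $\ell_i=C/h$ when $h\ge n^\alpha$.

**Corollary 2.1.** *Suppose (A.2) holds and $F$ has an unbounded score. The rule (2.2) is asymptotically optimal for nested least squares if $R_*\to\infty$ and all leverages are $O(n^{-\alpha})$ for some $\alpha>0$. It is asymptotically optimal in Example 2 if $R_*\ge n^\alpha$ and $\min\mathscr H_n\ge n^\alpha$ for some $\alpha>0$.*

## 3. Necessity of an unbounded score

The lower bounds use the *dyadic regressograms*. Here $n$ runs through the powers of two, and $\mathscr H_n$ consists of the powers of two not exceeding $n^{1/3}$. The matrix $M_h=P_h$ averages within $h$ consecutive bins of equal size. This class satisfies (A.1) and (A.4). In all lower bounds the rule may be randomized and may use knowledge of $F$.

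**Theorem 3.1.** *Let $F$ have mean zero, finite variance $\sigma^2$ and a bounded score. There is $c>0$ such that, for every rule selecting among the dyadic regressograms, some sequence of means and error laws satisfies*

$$\liminf_n\mathrm P\{R(\hat h)\ge(1+c)R_*\}\ge\tfrac12 .\tag{3.1}$$

*The errors have marginals $F$ and a dependency graph of degree at most one, $\Omega\succeq\sigma^2I/2$, and (A.3) holds with $m=1$. If $s_F\sqrt f$ has bounded variation, the sequence can also be chosen with $R_*\ge cn^{1/6}$.*

The last condition holds for the Laplace, logistic and Student laws. Theorems 2.1 and 3.1 together give the characterization.

**Corollary 3.1.** *Let $F$ have mean zero, positive variance and finite moments of all orders. A feasible rule that is asymptotically optimal whenever (A.1)–(A.4) hold with this $F$ exists if and only if $F$ has an unbounded score. In that case (2.2) is such a rule.*

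## 4. The rate of convergence

The faster the score grows, the smaller is the cost of not knowing the graph. We determine this cost for the exponential power laws.

**Theorem 4.1.** *Let $F$ have density proportional to $\exp(-|x|^\beta)$ with $\beta>1$. Fix $0<\gamma<1/6$ and put $\rho_n=(\log n)^{-(1-1/\beta)}$.*

*(a) Let the $M_h$ be distinct nested orthogonal projections with leverages at most $\Lambda n^{-2/3}$. There is a rule, which uses $\beta$ and $\gamma$, such that*

$$\mathrm P\{R(\hat h)\le(1+C\rho_n)R_*\}\to1$$

*whenever (A.2) holds and $R_*\ge n^\gamma$. The constant $C$ depends only on $\beta,\gamma,d,a,\Lambda$.*

*(b) There is $c>0$ such that, for every rule selecting among the dyadic regressograms, some sequence of means and error laws satisfies $R_*\ge n^\gamma$ for large $n$, (A.2) with $d=1$ and $a=\sigma^2/2$, and*

$$\liminf_n\mathrm P\{R(\hat h)\ge(1+c\rho_n)R_*\}\ge\tfrac12 .$$

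*Remark.* For normal marginals $\rho_n=(\log n)^{-1/2}$. Slow convergence is therefore a property of the problem itself.

## 5. Heteroskedastic errors

Replace (A.2) by the following assumption.

**(H)** $e_i=\sigma(z_i)\varepsilon_i$, where the $z_i$ are observed nonrandom points of a fixed compact cube and $\sigma(\cdot)$ is a fixed positive continuous function. The $\varepsilon_i$ satisfy (A.2) with a symmetric $F$ of unit variance. Positive estimates $\hat\sigma_i$ are available with $\max_i|\hat\sigma_i-\sigma(z_i)|=O_p(n^{-\gamma})$ for some $\gamma>0$.

The estimates may use the same data. For example, on a regular grid with Hölder continuous mean and scale functions, sample standard deviations in cells of about $\sqrt n$ points will do, by Lemma 7.1 below.

Modify the criterion as follows. Let $t=(g_0,g_1,g_2,\tau)$, where the splines are odd and $\tau$ is a polynomial with rational coefficients that is positive on the cube. The enumeration starts with $(0,0,0,1)$, and $A_t$ now also bounds $\tau$ and $1/\tau$. Let $\hat F$ be the empirical distribution of the $r_i/\hat\sigma_i$. With $\tau_i=\tau(z_i)$, choose $\hat t$ to minimize

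$$D(t,\hat F)+A_t^4\max_i|\tau_i-\hat\sigma_i|.\tag{5.1}$$

In (2.1), use the coordinates $\tau_i\psi(r_i/\tau_i)$ and $\tau_i\chi(r_i/\tau_i)$.

**Theorem 5.1.** *Suppose (A.1), (H), (A.3) and (A.4) hold and $F$ has an unbounded score. Then the modified criterion satisfies (2.3) and is asymptotically optimal.*

Some restriction on the variances is unavoidable.

**Theorem 5.2.** *There is $c>0$ such that, for every rule selecting among the dyadic regressograms, (3.1) holds along some sequence in which each $e_i$ is $N(0,1)$ or $N(0,4)$, the dependency graph has degree at most one, $\Omega\succeq I/2$, and (A.3) holds.*

## 6. Summary and extensions

Consider Examples 1 and 2 with normal marginals. Unrestricted heteroskedasticity alone does not prevent optimal selection, under the conditions of Andrews (1991). Unknown sparse dependence alone does not prevent it either, under the conditions of Corollary 2.1. The two together do prevent it, already in Example 1. With logistic or Laplace marginals, an unknown pairing alone is enough to prevent it.

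The rule (2.2) establishes what is attainable, and we make no claim about its performance at ordinary sample sizes. We have not treated dependence of unbounded range, such as an autoregression observed in unknown order, or asymmetric errors with unknown scale. Nor have we determined whether the rate of Theorem 4.1 can be reached with unknown $F$ or with general linear estimators.

## 7. Proofs

The positive constants $C,c$ do not depend on $n$, $h$, $\mu$ or the graph, although $C$ may depend on the order $p\ge2$ of a moment. For a random vector, $\|\cdot\|_{L^p}$ is the $L^p$ norm of its Euclidean length. The symbol $\circ$ denotes the coordinatewise product. We may assume $\alpha\le1$.

Write $i\simeq j$ if $i=j$ or if $i$ and $j$ are adjacent. For a given $h$, put $b=(I-M)\mu$ and $u=b-Me$, so that $r=e+u$ and $L=\|u\|^2$. By (A.2) and (A.4),

$$\|b\|^2+v\le CR,\quad v\le Cn^{1-\alpha},\quad\sum_{i\simeq j}(\ell_i\ell_j)^{1/2}\le Cv,\quad\sum_{i\simeq j}\ell_i\ell_j\le Cn^{-\alpha}v.\tag{7.1}$$

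*Proof of Lemma 2.1.* (a) We have

$$\operatorname{Cov}(\psi(X),\chi(Y))=\operatorname{Cov}(g_0(X),g_0(Y))-\operatorname{Cov}(g_1(X),g_0(Y))-\operatorname{Cov}(\psi(X),g_2(Y)).$$

If $\delta$ is the first term of $D$, the first covariance on the right is within $\delta(2\sigma+\delta)$ of $\operatorname{Cov}(X,Y)$. The other two are at most $2\|g_0\|_\infty\mathrm E|g_1(X)|$ and $2\|\psi\|_\infty\mathrm E|g_2(Y)|$ in absolute value.

(b) Suppose that $|\int g'\,dF|\le T\int|g|\,dF$ for some $T$ and all $g\in C_c^\infty$. By the Hahn–Banach theorem there is $s$ with $|s|\le T$ and $\int g'\,dF=\int gs\,dF$. The distributional derivative of the measure $F$ is then the finite measure $-sF$, so $F$ has a density $f$. Hence $f'=-sf$ is integrable, and $f(x)=f(0)\exp(-\int_0^xs)$. The score is therefore bounded.

Consequently, if the score is unbounded, there are functions $g\in C_c^\infty$ with any prescribed value of $\int g'\,dF$ and arbitrarily small $\int|g|\,dF$. Choose $g_0,g_1,g_2\in C_c^\infty$ in this order, making the first three terms of $D$ small and the three integrals $\int g_j'\,dF$ equal. The fourth term is then zero. Finally, $D$ is continuous in the $C^2$ norm, and this triple can be approximated in that norm from $\mathscr T$. □

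The next lemma replaces the inequality of Whittle (1960). Its reduction to independent subsets follows the idea of Janson (2004). Call a tuple of indices *separated* if no two of its entries are related by $\simeq$.

**Lemma 7.1.** *Let $(X_i,Y_i,Z_i)$ be centered, have uniformly bounded moments of each order, and have a dependency graph of bounded degree. Then each of*

$$\sum c_iX_i,\qquad\sum c_{ij}(X_iY_j-\mathrm EX_iY_j),\qquad\sum_{(i,j,k)\ \mathrm{separated}}c_{ijk}X_iY_jZ_k$$

*has $L^p$ norm at most $C$ times the Euclidean norm of its coefficients.*

*Proof.* First take independent vectors and a form with no repeated indices. Grouping terms by their largest index gives martingale differences $d_l$. The Burkholder and Minkowski inequalities give $\|\sum d_l\|_{L^p}^2\le C\sum\|d_l\|_{L^p}^2$, and the bound follows by induction on the degree of the form.

In general, let $d$ be the degree of the graph. Mark each index independently with probability $1/2$, and let $S$ consist of the marked indices with no marked neighbor. The vectors indexed by $S$ are independent. A separated tuple lies in $S$ with probability $\pi\ge2^{-3(d+1)}$. A form over separated tuples is thus the average over $S$ of the forms with coefficients $c\,1\{\text{tuple}\subset S\}/\pi$, and Minkowski's inequality applies.

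It remains to treat the terms $i\simeq j$ of the bilinear form. Indexed by pairs, they have a dependency graph of bounded degree, so the linear bound applies. □

In particular, $\|SX\|_{L^p}\le C(\operatorname{tr}SS')^{1/2}$ for any matrix $S$. Since $L=\|b-Me\|^2$ and $\|r\|^2=\|e\|^2+L+2b'e-2e'Me$, the lemma also gives

$$\|L-R\|_{L^p}+\big\|\,\|r\|^2+2\operatorname{tr}M\Omega-\|e\|^2-R\,\big\|_{L^p}\le C\sqrt R.\tag{7.2}$$

For $v\ge1$, say that an event holds *with high probability* if its complement has probability at most $C_pv^{-p}$ for every $p$. Neither (7.2) nor the next lemma uses equality of the marginals, so both also hold under (H).

**Lemma 7.2.** *Let $\phi_1,\dots,\phi_n$ be nonrandom $C^2$ functions with $|\phi_i|,|\phi_i'|,|\phi_i''|\le A$, where $A\ge1$. Put $\xi_i=\phi_i(e_i)-\mathrm E\phi_i(e_i)$, $\bar\eta_i=\mathrm E\phi_i'(e_i)$ and $\eta_i=\phi_i'(e_i)-\bar\eta_i$.*

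*(a) If $\|S\|\le C$ and the columns of $S$ have length at most $Cn^{-\alpha/2}$, then*

$$\|S(\eta\circ u)\|_{L^p}\le CAn^{-\alpha/2}\sqrt R.$$

*(b) Suppose $v\ge1$, $A\le4K^2$, the means $\mathrm E\phi_i(e_i)$ are equal, and $\max_i|\bar\eta_i|\le\kappa\le A$. Let $x_i=\phi_i(r_i)$. With high probability,*

$$|Q(x)-\operatorname{tr}(M\operatorname{Cov}\xi)|\le C(\kappa A+v^{-c})R.$$

*Proof.* (a) We have $\mathrm E\eta_iu_i=-\sum_{j\simeq i}M_{ij}\mathrm E\eta_ie_j$. By (7.1), $\|\mathrm E(\eta\circ u)\|^2\le CA^2n^{-\alpha}v$. By Lemma 7.1, the centered $k$th coordinate of $S(\eta\circ u)$ has squared $L^p$ norm at most

$$CA^2\sum_iS_{ki}^2\Big(b_i^2+\sum_jM_{ij}^2\Big).$$

Sum over $k$ and use Minkowski's inequality.

(b) Taylor's theorem gives

$$x=x_0\mathbf 1+\xi+\zeta+w,\qquad\zeta=\bar\eta\circ u+\eta\circ u,\qquad\|w\|_1\le A\|u\|^2/2,$$

where $x_0$ is the common mean. Note that $B_\pm\mathbf 1=0$.

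Since $B_+^2+B_-^2=B^2$, the rows of $B_\pm$ have length at most $\lambda^2$. By (A.1) and (A.4), $\lambda^2\le Cn^{-\alpha/2}$. Hence $\mathrm P(\|B_\pm\xi\|_\infty>\lambda)\le n(CA\lambda)^p$, and $\|B_\pm\xi\|_\infty\le\lambda$ with high probability. On this event,

$$|q_\pm(x)-\xi'B_\pm\xi-2\xi'B_\pm\zeta|\le\zeta'B_\pm\zeta+2\lambda\|w\|_1.$$

The upper bound follows by taking $z=w$. The lower bound follows from

$$(x-z)'B_\pm(x-z)\ge\xi'B_\pm\xi+2\xi'B_\pm\zeta-2\lambda\|w-z\|_1.$$

Subtracting the two estimates gives

$$|Q(x)-\xi'B\xi|\le2|\xi'B\zeta|+\zeta'(B_++B_-)\zeta+4\lambda\|w\|_1.\tag{7.3}$$

We next show that

$$\|\xi'B(\eta\circ u)\|_{L^p}\le CA^2(\sqrt R+n^{-\alpha/2}R).\tag{7.4}$$

Let $N=(M+M')/2$. The matrix $B-N$ has bounded norm and rank at most two, so replacing $B$ by $N$ costs at most $CA^2\sqrt R$. Let $N^0$ and $M^0$ be $N$ and $M$ with the entries $i\simeq j$ set to zero. By (7.1), the deleted entries have sum of squares at most $Cn^{-\alpha}v$. By the Cauchy–Schwarz inequality, replacing $N\xi$ by $N^0\xi$ and $Me$ by $M^0e$ then costs at most $CA^2n^{-\alpha/2}R$. What remains is

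$$\sum_{i,j}N^0_{ij}b_i\,\eta_i\xi_j-\sum_{i,j,k}N^0_{ij}M^0_{ik}\,\eta_i\xi_je_k .$$

The first sum, and the part of the second with $j\not\simeq k$, run over separated tuples. Lemma 7.1 bounds their $L^p$ norms by $CA^2\sqrt R$. For each pair $j\simeq k$, apply the linear bound to the sum over $i$ and then use Hölder's inequality. These terms have total $L^p$ norm at most

$$CA^2\sum_{j\simeq k}\Big(\sum_iN_{ij}^2M_{ik}^2\Big)^{1/2}\le CA^2\sum_{j\simeq k}(n^{-\alpha}\ell_j\ell_k)^{1/2}\le CA^2n^{-\alpha/2}v.$$

This proves (7.4).

Since $\|\operatorname{Cov}\xi\|\le CA^2$, Lemma 7.1, (7.2) and the rank bound on $B-N$ show that, with high probability,

$$\|u\|^2\le2R,\qquad\|B\xi\|^2\le CA^2v,\qquad|\xi'B\xi-\operatorname{tr}(M\operatorname{Cov}\xi)|\le CA^2v^{3/4}.$$

On this event, $|\xi'B(\bar\eta\circ u)|\le C\kappa AR$, $\lambda\|w\|_1\le CAn^{-\alpha/4}R$, and

$$\zeta'B_\pm\zeta\le C\kappa^2R+CA\sqrt R\,\|B_\pm(\eta\circ u)\|.$$

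Apply Markov's inequality to (a) and (7.4), and substitute in (7.3). The result follows because $v\le Cn$, $v\le CR$, and $A$ is at most a power of $\log(3+v)$ times a constant. □

*Proof of Theorem 2.1.* By (7.1), $|\operatorname{tr}M\Omega|\le C_0v$ for some $C_0$. Fix $\epsilon>0$. Let $v_0\ge1$ be a large constant, such that in particular $K\ge\max(C_0,2/\epsilon)$ when $v\ge v_0$. There are three cases.

If $v<v_0$, then $|V-\operatorname{tr}M\Omega|$ is bounded by a constant. This is at most $\epsilon R$ for large $n$, because (A.3) implies $R_*\to\infty$.

If $v\ge v_0$ and $R>K^2v$, then $|V-\operatorname{tr}M\Omega|\le2Kv\le\epsilon R$.

Suppose finally that $v\ge v_0$ and $R\le K^2v$. With high probability, $\|u\|^2/n\le CK^2n^{-\alpha}$. For $t\in\mathscr T_K$, replacing $r$ by $e$ changes $D(t,\hat F)$ by at most $CK^3\|u\|/\sqrt n$. By Lemma 7.1, the at most $5K$ resulting averages of functions of $e_i$ are, with high probability, within $n^{-1/4}$ of their expectations. Thus, with high probability,

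$$\max_{\mathscr T_K}|D(t,\hat F)-D(t,F)|\le Cv^{-c},\qquad D(\hat t,F)\le\delta(v):=\min_{\mathscr T_K}D(t,F)+2Cv^{-c}.$$

Lemma 2.1(b) shows that $\delta(v)\to0$ as $v\to\infty$. We may assume $\delta(v)\le1$.

Apply Lemma 7.2(b) to $\psi+\chi$ and $\psi-\chi$ for every $t\in\mathscr T_K$. Take $A=4A_t$ and $\kappa=|\int\psi'dF|+|\int\chi'dF|$, so that $\kappa A\le4D(t,F)$. By a union bound the conclusion also holds for $\hat t$. Hence (2.1) is within $C(\delta(v)+v^{-c})R$ of $\frac12\operatorname{tr}M(\Gamma+\Gamma')$. Here $\Gamma_{ij}=\operatorname{Cov}(\psi(e_i),\chi(e_j))$ is computed for fixed $t$ and evaluated at $\hat t$.

Both $\Gamma_{ij}$ and $\Omega_{ij}$ vanish unless $i\simeq j$. Lemma 2.1(a) and (7.1) therefore give

$$|\tfrac12\operatorname{tr}M(\Gamma+\Gamma')-\operatorname{tr}M\Omega|\le C\delta(v)\sum_{i\simeq j}|M_{ij}|\le C\delta(v)R.$$

Truncation cannot increase the error. For $v_0$ large enough, it follows that $|V-\operatorname{tr}M\Omega|\le\epsilon R$ except with probability $Cv^{-m-1}\le CR^{-m}$. Summing over $h$ and using (A.3) proves (2.3).

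By (7.2) with $p=2m$, (A.3) and (2.3), uniformly in $h$,

$$L(h)=R(h)(1+o_p(1)),\qquad\|y-M_hy\|^2+2V(h)=\|e\|^2+R(h)(1+o_p(1)).$$

These two relations imply (1.1). □

*Proof of Theorem 5.1.* Put $\sigma_i=\sigma(z_i)$, $\Delta_t=\max_i|\tau_i-\sigma_i|$ and $D^*(t)=D(t,F)+A_t^4\Delta_t$.

For symmetric $F$, passing to the odd part of $g$ preserves $\int g'dF$ and increases neither $\int|g|\,dF$ nor $\int(g(x)-x)^2dF$. The functions in the proof of Lemma 2.1(b) can thus be taken odd. Approximating them and $\sigma(\cdot)$ together shows that $\min_{\mathscr T_K}D^*\to0$ as $K\to\infty$, uniformly in $n$.

The event $\max_i|\hat\sigma_i-\sigma_i|\le n^{-\gamma/2}$ is common to all $h$ and has probability tending to one. On it, $|r_i/\hat\sigma_i-\varepsilon_i|\le C(|u_i|+n^{-\gamma/2}|\varepsilon_i|)$. In the third case of the preceding proof, (5.1) therefore estimates $D^*(t)$ within $Cv^{-c}$.

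For $g=\psi$ or $g=\chi$,

$$|\tau_ig(e_i/\tau_i)-\sigma_ig(\varepsilon_i)|\le2A_t\Delta_t(1+|\varepsilon_i|),\qquad|g'(e_i/\tau_i)-g'(\varepsilon_i)|\le2A_t^2\Delta_t|\varepsilon_i|.$$

The transformed errors have mean zero by symmetry. Lemma 7.2(b) thus applies with $A=4A_t^2$ and $\kappa A\le CD^*(t)$. When $D^*(t)\le1$, Lemma 2.1(a) shows that their cross-covariances are within $CD^*(t)$ of $\Omega_{ij}$. The rest of the preceding proof is unchanged. □

*Proof of Theorem 4.1(a).* Fix an odd $g_0\in C_c^\infty$ with $\int g_0'dF=1$. For large $n$, define $x_0>0$ by $(x_0+1)^\beta=(\gamma/8)\log n$. Let

$$g_1(x)=c_n\operatorname{sign}(x)\,\varphi(|x|-x_0),$$

where $\varphi\ge0$ is a fixed smooth bump supported in $[0,1]$ and $c_n$ makes $\int g_1'dF=\int g_1s_F\,dF=1$. Then

$$\int|g_1|\,dF\le1/s_F(x_0)\le C\rho_n.$$

Both functions and their first two derivatives are bounded by $A=Cn^{\gamma/8}$.

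Let model $h$ be strictly contained in model $k$. Put $\Pi=M_k-M_h$, $r=y-M_hy$ and $\bar R=R(h)+R(k)$. Then $R(k)-R(h)=\operatorname{tr}\Pi\Omega-\|\Pi\mu\|^2$. Let $V(h,k)$ be $\|\Pi y\|^2-g_0(r)'\Pi g_1(r)$, truncated to $[-n^{2/5},n^{2/5}]$, and put

$$\hat\Delta(h,k)=2V(h,k)-\|\Pi y\|^2.$$

Extend $\hat\Delta$ antisymmetrically to all pairs. As in the pairwise constructions of Baraud, Birgé and Sart (2017), choose $\hat h$ to minimize $\max_h\hat\Delta(h,k)$ over $k$.

By Lemma 7.1, $\|\Pi y\|^2-\|\Pi\mu\|^2-\operatorname{tr}\Pi\Omega$ has $L^p$ norm at most $C\bar R^{1/2}$. Also $\operatorname{tr}\Pi\Omega\le Cn^{1/3}$. If $R(h)>n^{1/2}$, truncation alone gives $|V(h,k)-\operatorname{tr}\Pi\Omega|\le Cn^{-1/10}\bar R$.

Suppose $R(h)\le n^{1/2}$. Since $\Pi u=\Pi\mu$, Taylor's theorem gives, for $j=0,1$,

$$\Pi g_j(r)=\Pi g_j(e)+\Pi\mu+\Pi(\eta_j\circ u)+\Pi w_j,$$

where $\eta_j=g_j'(e)-\mathbf 1$ and $\|w_j\|_1\le A\|u\|^2$. The columns of $\Pi$ have length at most $Cn^{-1/3}$. By Lemma 7.2(a) and (7.2), the last two terms have $L^p$ norm at most $CAn^{-1/12}\bar R^{1/2}$. Each $g_j(e)$ has mean zero, so Lemma 7.1 gives

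$$\big\|g_0(r)'\Pi g_1(r)-\|\Pi\mu\|^2-\mathrm E\,g_0(e)'\Pi g_1(e)\big\|_{L^p}\le CA^2(\bar R^{-1/2}+n^{-1/12})\bar R\le Cn^{-\gamma/4}\bar R.$$

Moreover,

$$|\mathrm E\,g_0(e)'\Pi g_1(e)|\le\|g_0\|_\infty\int|g_1|\,dF\ \sum_{i\simeq j}|\Pi_{ij}|\le C\rho_n\bar R.$$

There are at most $(n+1)^2$ pairs. By Markov's inequality, with probability tending to one,

$$|\hat\Delta(h,k)-R(k)+R(h)|\le\epsilon\{R(h)+R(k)\}\quad\text{for all }h,k,\qquad\epsilon=C\rho_n.$$

If $h_*$ minimizes $R$, then on this event

$$(1-\epsilon)R(\hat h)-(1+\epsilon)R_*\le\hat\Delta(h_*,\hat h)\le\max_h\hat\Delta(h,h_*)\le2\epsilon R_*.\qquad\square$$

*Proof of Theorems 3.1 and 4.1(b).* We construct two priors that give nearly the same law of $y$ but call for different regressograms.

*Step 1: a random pairing.* The following distribution on the partial matchings $\mathfrak m$ of $k$ points is a case of the construction of Shearer (1985). Put $\theta=1/(4k)$. Let $Z_j=\sum(-\theta)^{|\mathfrak m|}$, summed over the matchings of $j$ points. Then $Z_0=Z_1=1$ and $Z_{j+1}=Z_j-j\theta Z_{j-1}$. Induction gives $Z_{j+1}\ge Z_j/2>0$ for $j\le k$. Define

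$$\pi(\mathfrak m)=\theta^{|\mathfrak m|}Z_{k-2|\mathfrak m|}=\sum_{\mathfrak m'\supseteq\mathfrak m}\theta^{|\mathfrak m'|}(-1)^{|\mathfrak m'\setminus\mathfrak m|}.$$

Expanding the products shows that, for any numbers $c_{ij}$,

$$\sum_{\mathfrak m}\pi(\mathfrak m)\prod_{ij\in\mathfrak m}c_{ij}=\sum_{\mathfrak m}\prod_{ij\in\mathfrak m}\theta(c_{ij}-1).\tag{7.5}$$

Taking $c_{ij}$ constant shows that $\pi$ is a probability distribution, with $\mathrm E|\mathfrak m|=\theta\binom k2=(k-1)/8$ and $\mathrm E|\mathfrak m|(|\mathfrak m|-1)=\theta^2\binom k2\binom{k-2}2$. Hence $\operatorname{Var}|\mathfrak m|\le\mathrm E|\mathfrak m|$.

*Step 2: two laws for a block.* Let $s_1,s_2$ be bounded by $T$ and have mean zero under $f$. Let $\delta>0$ satisfy

$$\begin{gathered}c_0(x,x'):=1+\delta s_2(x)s_2(x')\ge\tfrac12,\qquad c_1(x,x'):=c_0(x,x')+\delta s_1(x)s_1(x')\ge\tfrac12,\\ \delta\int(s_1^2+s_2^2)f\le\tfrac12 .\end{gathered}\tag{7.6}$$

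For Theorem 3.1, take $s_1=s_F$, $s_2=0$ and $\delta=1/(2T^2)$.

For Theorem 4.1(b), let $s_1$ be $s_F$ truncated at $\pm T$, where $T=\beta(4\log n)^{1-1/\beta}$. Put $\bar s=\int|s_1|f$, $s_2=|s_1|-\bar s$ and $\delta=1/(4\bar sT)$. Both $c_0$ and $c_1$ are at least $1-2\delta\bar sT$, and $\int s_2^2f\le\int s_1^2f\le\bar sT$. Thus (7.6) holds. In this case $\delta\asymp\rho_n$ and $\|(s_F-s_1)\sqrt f\|_2\le C/n$.

For $\nu=0,1$, generate a block of $k$ errors as follows. Draw a matching from $\pi$. Independently, give each matched pair the density $f(x)f(x')c_\nu(x,x')$ and each unmatched point the density $f$. Given the matching, the marginals are $F$ and the graph has degree at most one. Since $c_\nu\ge1/2$, the correlations are at most $1/2$ in absolute value.

Let $G=(G_1,G_2)$ have independent $N(0,\theta\delta)$ coordinates. When $\nu=0$, add an independent copy of $G_1$ to the mean of every observation in the block. Call the resulting block densities $p_0$ and $p_1$. By (7.5) and Wick's formula for moments of jointly normal variables,

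$$p_\nu(x_1,\dots,x_k)=\mathrm E\prod_{i=1}^kf_{\nu,G}(x_i),\tag{7.7}$$

where

$$f_{0,G}(x)=f(x-G_1)\{1+G_2s_2(x-G_1)\},\qquad f_{1,G}=f\,(1+G_1s_1+G_2s_2).$$

*Step 3: the block laws are close.* For large $G$ the factors in (7.7) may be negative. Let $W=\|G\|^2/(\theta\delta)$, which is $\chi^2_2$. By the Cauchy–Schwarz inequality and (7.6), each product in (7.7) has $L^1$ norm at most

$$\Big\{1+\|G\|^2\int(s_1^2+s_2^2)f\Big\}^{k/2}\le e^{W/16}.$$

The event $W>x^2$ therefore contributes at most $3e^{-x^2/4}$ to $\|p_0-p_1\|_1$. On its complement, $\|G\|\le\epsilon:=x\sqrt{\theta\delta}$. If $\epsilon T\le1/4$, both factors are then probability densities, and the Hellinger bound for products gives

$$\|p_0-p_1\|_1\le3e^{-x^2/4}+2\sqrt k\sup_{\|G\|\le\epsilon}\big\|\sqrt{f_{0,G}}-\sqrt{f_{1,G}}\big\|_2.\tag{7.8}$$

Let $\varpi(\epsilon)$ be the larger of the $L^2$ moduli of continuity of $s_F\sqrt f$ and $s_2\sqrt f$. Expand the square roots to first order and use $(\sqrt f)'=-\frac12s_F\sqrt f$. The supremum in (7.8) is then at most

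$$C\epsilon\big\{\varpi(\epsilon)+\|(s_F-s_1)\sqrt f\|_2+\epsilon T^2\big\}.$$

Divide the sample into $J$ independent blocks of size $k=n/J$, where $J$ is a power of two.

In Theorem 3.1, $\varpi(\epsilon)\to0$ as $\epsilon\to0$. Letting $k$ and then $x$ tend to infinity gives $\|p_0-p_1\|_1\to0$. We can therefore let $J\to\infty$, with $J\le n^{1/6}$, so slowly that $J\|p_0-p_1\|_1\to0$.

If $s_F\sqrt f$ and $s_2\sqrt f$ are uniformly bounded and have uniformly bounded variation, then $\varpi(\epsilon)\le C\sqrt\epsilon$. This covers Theorem 4.1(b) and the last claim of Theorem 3.1. Taking $x=\log n$ gives $\|p_0-p_1\|_1\le Ck^{-1/4}\log^2n$. In these cases we take $J$ to be the largest power of two not exceeding $n^{1/6}$, and again $J\|p_0-p_1\|_1\to0$.

In every case $J\delta\to\infty$, and the total variation distance between the two laws of the whole sample tends to zero.

*Step 4: the optimal choices differ.* Let $\omega=\mathbf 1'\Omega\mathbf 1/n$, with $\Omega$ computed given the matchings. Since pairs lie within blocks, $\operatorname{tr}P_h\Omega=h\omega$ for $h\le J$. By Step 1, $\omega=\omega_\nu+O_p(n^{-1/2})$, where

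$$\omega_0=\sigma^2+\tfrac\delta4\Big(\int xs_2f\Big)^2,\qquad\omega_1=\omega_0+\tfrac\delta4\Big(\int xs_1f\Big)^2 .$$

Integration by parts gives $\int xs_Ff=1$, so $\int xs_1f\to1$.

Under both priors, add the same fixed vector $\mu^{(1)}+\mu^{(2)}$ to the mean. Take $\mu^{(1)}$ in the range of $P_{J/2}-P_{J/4}$, with squared length $3\sigma^2J$. Take $\mu^{(2)}$ in the range of $\Pi=P_J-P_{J/2}$, with squared length $J\omega_0/2$.

When $\nu=0$, the vector $g$ of random block shifts satisfies $\|\Pi g\|^2\sim(\delta/4)\chi^2_{J/2}$ and $g'\mu^{(j)}=O_p(\sqrt{J\delta})$. Therefore

$$R(J)-R(J/2)=\frac{J\omega}2-\|\Pi\mu\|^2=\begin{cases}+(J\delta/8)(1+o_p(1)),&\nu=1,\\-(J\delta/8)(1+o_p(1)),&\nu=0.\end{cases}\tag{7.9}$$

Also $R(J)\le3\sigma^2J/2$, and $R(h)\ge R(J)+\sigma^2J/2$ for $h>J$. For $h<J/2$, the component $\mu^{(1)}$ gives $R(h)\ge3\sigma^2J-o_p(J)$.

Thus the following statements hold on a set of prior probability tending to one. The best index is $J/2$ when $\nu=1$ and $J$ when $\nu=0$. Every other index has risk at least $(1+c\delta)R_*$. Finally, $R(h)\ge c\max(h,J)$ for all $h$, so $\sum_hR(h)^{-1}\le C(\log J)/J\to0$.

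By Step 3, the probability of $\hat h\ne J/2$ under $\nu=1$ and that of $\hat h\neq J$ under $\nu=0$ sum to at least $1-o(1)$. Hence some realization of the mean and matchings, in one of the two sets just described, has conditional error probability at least $1/2-o(1)$. These realizations form the required sequences. □

*Proof of Theorem 5.2.* We modify the preceding proof. Let $\varphi_1$ and $\varphi_2$ be the $N(0,1)$ and $N(0,4)$ densities. Under both priors, draw the $\sigma_i$ independently and uniformly from $\{1,2\}$. Put

$$f=\tfrac12(\varphi_1+\varphi_2),\qquad s_1=-\varphi_1'/(2f),\qquad s_2=0,\qquad\delta=1/(2T^2),$$

where $T\ge1$ bounds $|s_1|$. Here $\sigma^2=5/2$.

When $\nu=1$, give a matched pair the density $\varphi_{\sigma_i}(x)\varphi_{\sigma_j}(x')c_1(x,x')$ and an unmatched point the density $\varphi_{\sigma_i}$. The marginals are normal because $s_1$ is odd. When $\nu=0$, let the errors be independent, and add the block shift only to the observations with $\sigma_i=1$.

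After averaging over the $\sigma_i$, (7.7) holds with the same $f_{1,G}$ and with the probability density $f_{0,G}=\frac12\{\varphi_1(\cdot-G_1)+\varphi_2\}$. For $|G_1|\le1$ we have $|f_{0,G}-f_{1,G}|\le CG_1^2f$. The supremum in (7.8) is therefore $O(\epsilon^2)$, and Step 3 holds with $J\asymp n^{1/6}$.

In Step 4, $\omega=\omega_\nu+o_p(1)$ with $\int xs_1f=1/2$. The block averages of $g$ are the block shifts multiplied by $1/2+o_p(1)$, uniformly over blocks. Hence (7.9) holds with $J\delta/32$ in place of $J\delta/8$. When $\nu=0$ and $h>J$, we have $R(h)-R(J)\ge J-\|g\|^2$, and $\|g\|^2\le J/8+o_p(J)$. When $\nu=1$ and $h>J$, we have $R(h)-R(J)\ge J/2$. Finally, $R(J)\le(3\sigma^2/2+1/8)J+o_p(J)$, and the bound for $h<J/2$ is unchanged. The conclusion follows as before. □
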